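\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Quantum Finite-Sum Optimization with $\tO(n+d)$ Queries\\
for Convex Polynomials of Fixed Degree\\ and Losses of Regular Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the query complexity of minimizing $F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x)$ over $\R^d$, where the $f_i$ are black-box convex functions and $\psi$ is a known convex function. If the $f_i$ are convex polynomials of any fixed degree, we give a quantum algorithm that uses $\tO(n+d)$ exact gradient queries. The condition number and the accuracy enter only through logarithms. At high accuracy and for $n\ge d$, this is optimal up to logarithmic factors. With value and Hessian--vector queries as well, the same bound holds whenever the Hessian of each $f_i$ at a point is at most a constant times its average over any segment from that point. We also show that the need for a quantum computer depends on the degree. For quadratics of arbitrary rank, $\tO(n+d)$ \emph{classical} queries suffice, because a sum of $n$ black-box positive semidefinite matrices, plus a small ridge term, can be spectrally approximated from $\tO(n+d)$ matrix--vector products in total. For every fixed even degree $p\ge6$ and $n=d$, classical algorithms need $\Omega(d^{1+(p-4)/(5p-3)})$ queries, whereas $\tO(d)$ quantum queries suffice.
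\end{abstract}

\section{Introduction}

Many learning problems ask for an approximate minimizer of
\begin{align}\label{eq:F}
F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d .
\end{align}
Here $\psi$ is a known regularizer, and $f_i$ is the loss of one example, one block of data, or one machine. For instance, $f_i(x)=\|B_ix-b_i\|_p^p$ gives $\ell_p$ regression with the data split into blocks of arbitrary size.

For smooth convex components and condition number $\kappa$, accelerated variance reduction uses $\tO(n+\sqrt{n\kappa})$ gradient queries~\cite{katyusha}. This is classically optimal in high dimension~\cite{ws}. Cutting-plane methods depend only logarithmically on $\kappa$, but they take $\tO(d)$ full gradients and hence $\tO(nd)$ queries~\cite{vaidya}.

Zhang, Zhang, Fang, Wang and Li~\cite{zzfwl} introduced the quantum version of the problem. They obtained the bound $\tO(n+\sqrt d+\sqrt\kappa(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6}))$, and asked for better algorithms, tighter lower bounds, and consequences for problems such as regression. A recent report states that there is no quantum speedup for smooth components in high dimension~\cite[Section~10.31.1]{laif}. For a single function, quantum lower bounds nearly linear in $d$ are now known~\cite{augustino,childs}. So the best one can hope for on ill-conditioned problems is about $n+d$ queries: the cost of reading each component once, \emph{plus} the cost of minimizing one function.

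\paragraph{Contributions.}
We attain this additive bound for a class of losses that is defined without any condition number. We use the oracle of~\cite{zzfwl} and one extension of it.

\begin{definition}[Oracles]
A \emph{gradient query} $(i,x)$ returns $\nabla f_i(x)$. An \emph{extended query} $(i,x,u)$ returns $f_i(x)-f_i(0)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)u$. A quantum algorithm may make queries in superposition and apply the inverse oracle.
\end{definition}

We count queries only, and we treat oracle answers and arithmetic as exact. Let $\B(R)$ be the Euclidean ball of radius $R$ about the origin.

\begin{problem}[Convex finite-sum optimization]\label{prob}
We are given $R,\ell,\Delta,\epsilon>0$ and a closed convex function $\psi$. Each $f_i$ is convex, twice continuously differentiable, and $\ell$-smooth on $\B(3R)$. The function $F$ in~\eqref{eq:F} has a minimizer $x^*\in\B(R)$, and $F(0)-F^*\le\Delta$, where $F^*=F(x^*)$. The goal is to output $x$ with $F(x)\le F^*+\epsilon$, with probability at least $2/3$.
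\end{problem}

If $\psi$ is $\mu$-strongly convex, one may take $R=\sqrt{2\Delta/\mu}$.

\begin{definition}[Regular curvature]\label{def:reg}
Let $K\ge1$. A convex $C^2$ function $\phi$ is \emph{$K$-regular} if, for all $x,y\in\B(3R)$,
\[
\nabla^2\phi(x)\preceq K\int_0^1\nabla^2\phi\big(x+t(y-x)\big)\,dt .
\]
\end{definition}

Sums of $K$-regular functions are $K$-regular. The following examples are verified in Appendix~\ref{app:reg}.
\begin{itemize}
\item Convex quadratics have $K=1$, and convex polynomials of degree at most $p$ have $K\le4p^2$.
\item The loss $\|Bx-b\|_p^p$ has $K\le2p$, for every $B$, $b$ and real $p\ge2$.
\item A sum of logistic losses with feature vectors of norm at most $G$ has $K\le1+6GR$.
\end{itemize}
Throughout, $\tO$ hides powers of $\Lambda=\log\big(ndK(2+\ell R^2/\epsilon)(2+\Delta/\epsilon)\big)$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}]
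If every $f_i$ is $K$-regular, a quantum algorithm solves Problem~\ref{prob} with $\tO(K^6(n+d))$ extended queries. If every $f_i$ is a convex polynomial of degree at most $p$, then $\tO(\poly(p)(n+d))$ gradient queries suffice.
\end{theorem}

For quadratics, the quantum computer can be removed.

\begin{theorem}[Informal version of Theorem~\ref{thm:spectral} and Corollary~\ref{cor:quad}]
If every $f_i$ is a convex quadratic, of any rank, a classical randomized algorithm solves Problem~\ref{prob} with $\tO(n+d)$ gradient queries.
\end{theorem}

The bound of~\cite{zzfwl} improves on $\tO(n+\sqrt{n\kappa})$ only when $d<\sqrt n$. In that range our classical algorithm uses $\tO(n)$ queries. Hence that speedup disappears for ridge regression, the elastic net and the Lasso, however the data are grouped into components. In higher degree there is a provable quantum advantage.

\begin{theorem}[Informal version of Theorems~\ref{thm:qlb} and~\ref{thm:clb}]
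At inverse-polynomial accuracy, quantum algorithms need $\Omega(n)$ queries even for quadratics. For every fixed even $p\ge6$ and $n=d$, classical algorithms need $\Omega(d^{1+(p-4)/(5p-3)})$ queries for convex polynomials of degree $p$.
\end{theorem}

Thus, for fixed $K$ or $p$, our upper bounds are optimal up to logarithmic factors when $n\ge d$. The additive term $d$ agrees with the single-function lower bounds of~\cite{augustino,childs}, which we do not reprove. Table~\ref{tab} compares the bounds. For $n=d$ and $\kappa\ge d^3$, each earlier entry is at least $d^2$, while ours is $\tO(d)$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Model & Components & Queries\\
\midrule
\cite{katyusha} & classical & smooth convex & $\tO(n+\sqrt{n\kappa})$\\
\cite{vaidya} & classical & convex & $\tO(nd)$\\
\cite{zzfwl} & quantum & smooth convex & $\tO(n+\sqrt d+\sqrt\kappa(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6}))$\\
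\midrule
Corollary~\ref{cor:quad} & classical & convex quadratic & $\tO(n+d)$\\
Corollary~\ref{cor:poly} & quantum & convex, fixed degree & $\tO(n+d)$\\
Theorem~\ref{thm:main} & quantum & $K$-regular & $\tO(K^6(n+d))$, extended queries\\
Theorem~\ref{thm:clb} & classical & fixed even degree $p\ge6$ & $\Omega(d^{1+(p-4)/(5p-3)})$ for $n=d$\\
\bottomrule
\end{tabular}
\caption{Query bounds for convex finite sums. The first three rows apply to larger classes of components than ours do.}
\label{tab}
\end{table}

\paragraph{Techniques.}
Our algorithms have three ingredients.

The first is an \emph{unbiased positive semidefinite (PSD) sketch}. Sums of PSD matrices can be sparsified~\cite{dhs}, and they can be sketched cheaply when factors of the summands are available~\cite{ghadiri}. A gradient oracle gives no factors, and reading one summand costs $d$ queries. We apply multilevel debiasing~\cite{bg} to nested Nystr\"om approximations. The resulting estimator has small random fluctuations in operator norm, and its expected cost is about the trace of the matrix. The decreasing-ridge scheme of~\cite{lmp,klmms} then gives the result for quadratics.

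The second is a way to \emph{learn a norm} for non-quadratic components. Under regularity, the Hessian at any point of a level set gives a quadratic form that is small on the whole level set. If a level set is too thin, Dynkin's formula shows that a random probe finds a point in it where the Hessian has large trace. We add a sketch of that Hessian to the norm. As in space dilation~\cite{shor} and online row sampling~\cite{cmp}, a determinant bounds the number of updates. It is $\tO(d)$ for all components together.

The third is a \emph{quantum solver for many Lipschitz constraints}. In the learned norm, a step of iterative refinement in the style of~\cite{akps} becomes a system of $m=\tO(n)$ constraints in a ball of radius $r=\tO(K\sqrt{n+d})$. We solve it with $\tO(m+r^2)$ queries. For the closely related problem of minimizing a maximum of Lipschitz functions, \cite{cjjs} gives a classical algorithm using $\tO(mr^{2/3}+r^{8/3})$ queries, and~\cite{wzl} a quantum one using $\tO(\sqrt m\,r^{5/3}+r^{8/3})$. We combine a quantum perceptron~\cite{wks} with randomized multiplicative weights~\cite{clarkson,ky}. The key is to keep the fraction of constraints violated by $\rho$ below $2/\rho^2$ at every scale $\rho$. Grover search then makes the weight update equally cheap at all scales.

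The classical lower bound places the links of a chain in random components, as in~\cite{cjjs}. A nonzero polynomial cannot vanish on an open set, so the usual flat regions are unavailable. We hide each link in a Gaussian tensor instead, as in the spiked tensor model~\cite{mr}.

\paragraph{Open questions.}
\begin{itemize}
\item Do $\tO(n+d)$ quantum queries suffice for \emph{arbitrary} convex components? We do not prove this. In particular, hinge losses are not regular.
\item Do $\tO(n+d)$ classical queries suffice for convex quartics? This is the only even degree for which our results do not decide the question.
\item What is the best dependence on $K$, and what running time is achievable?
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
We write $\|v\|_H^2=v^\top Hv$ and $N=n+d$. The Bregman divergence of $\phi$ is $D_\phi(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$. The gauge of a convex body $\cL$ with $0$ in its interior is $\gamma(v)=\inf\{t>0:v\in t\cL\}$. The letters $C,C_0,C_1$ denote absolute constants.

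\paragraph{Standard tools.}

\begin{lemma}[Quantum search~\cite{bbht,bhmt}]\label{lem:search}
Suppose that one query coherently tests whether an element of $[m]$ is marked, and let $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Given a distribution $q$ on $[m]$ and $\rho\ge1$, an algorithm with $O(\rho\log(1/\delta))$ queries returns a marked element or nothing. If the marked elements have $q$-mass at least $\rho^{-2}$, it returns one with probability at least $1-\delta$.
\item[(b)] If a known set $S$ has $k$ marked elements, with $k$ unknown, they can all be listed with probability at least $1-\delta$ using $\sqrt{|S|(k+1)}\,\poly\log(m/\delta)$ queries.
\end{enumerate}
\end{lemma}

\begin{lemma}[Randomized linear algebra]\label{lem:rla}
Let $B\succeq0$ be a $d\times d$ matrix.
\begin{enumerate}
\item[(a)] \cite{at} With $O(\log(2/\delta))$ products with $B$, one can compute a number that lies in $[\tr B,2\tr B]$ with probability at least $1-\delta$.
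\item[(b)] \cite[Corollary~10.9]{hmt} Let $\Omega$ be a $d\times s$ standard Gaussian matrix with $s\ge8$, and let $\Pi$ project onto the range of $B^{1/2}\Omega$. Then $\|(I-\Pi)B^{1/2}\|^2\le C_0\tr(B)/s$ with probability at least $1-6e^{-s/2}$.
\item[(c)] \cite{tropp} If $Y_i$ are independent, $0\preceq Y_i\preceq bI$ and $\sum_i\E Y_i\preceq2I$, then for $\eta\in(0,1]$,
$\Pr[\|\sum_i(Y_i-\E Y_i)\|>\eta]\le2d\exp(-\eta^2/(5b))$.
\end{enumerate}
\end{lemma}

Part (b) is the cited bound with target rank $\lfloor s/2\rfloor$, together with $\lambda_j(B)\le\tr(B)/j$. For $s\ge d$ its left side is almost surely zero.

\paragraph{Consequences of regularity.}
Our analysis uses Definition~\ref{def:reg} only through the next lemma, which is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Let $\phi$ be $K$-regular, $x,y,z\in\B(3R)$ and $\alpha\in[0,1]$. Then
\begin{enumerate}
\item[(a)] $D_\phi(x,y)\le KD_\phi(y,x)$;
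\item[(b)] $D_\phi(x+\alpha(y-x),x)\le4K\alpha^2D_\phi(y,x)$;
\item[(c)] $\|z-x\|^2_{\nabla^2\phi(y)}\le20K^2\big(D_\phi(y,x)+D_\phi(z,x)\big)$.
\end{enumerate}
\end{lemma}

\section{Classical Algorithm in the Quadratic Setting}\label{sec:quad}

Both of our algorithms use Algorithm~\ref{alg:sketch}.

\begin{algorithm}[ht]
\caption{\texttt{Sketch}$(B,k)$}\label{alg:sketch}
\DontPrintSemicolon
\KwIn{Matrix--vector access to $B\succeq0$, an integer $k\ge8$}
Let $\Omega$ be a sequence of independent standard Gaussian vectors, and $\Omega_s$ the matrix of the first $s$ of them. Write $B^{[s]}=B\Omega_s(\Omega_s^\top B\Omega_s)^{+}\Omega_s^\top B$\;
Let $J_0=\lceil\log_2(2d)\rceil$. Draw $J\in\{0,\dots,J_0\}$ with $\Pr[J\ge j]=2^{-j}$\;
Compute $B\Omega_{2^Jk}$ and set $Y\leftarrow\sum_{j=1}^J2^j\big(B^{[2^jk]}-B^{[2^{j-1}k]}\big)$\;
\Return $\hat B=B^{[k]}+Y$
\end{algorithm}

\begin{lemma}\label{lem:sketch}
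Algorithm~\ref{alg:sketch} uses $O(k\log(2d))$ products in expectation. It satisfies $0\preceq B^{[k]}\preceq B$, $Y\succeq0$ and $\E[\hat B\mid\Omega]=B$. With probability at least $1-12e^{-k/2}$ over $\Omega$, we have $\|Y\|\le C_1\log(2d)\tr(B)/k$ for every value of $J$.
\end{lemma}

\begin{proof}
We have $B^{[s]}=B^{1/2}\Pi_sB^{1/2}$, where $\Pi_s$ projects onto the range of $B^{1/2}\Omega_s$. So $B^{[s]}$ increases with $s$, and almost surely equals $B$ for $s\ge d$. This gives the PSD claims. Taking the expectation over $J$ makes the sum telescope to $B$. The expected cost is $k\,\E2^J\le k(J_0+1)$.

By Lemma~\ref{lem:rla}(b) and a union bound, with the stated probability $\|B-B^{[s]}\|\le C_0\tr(B)/s$ for all $s=2^jk$. In that case each term of $Y$ has norm at most $2^j\|B-B^{[2^{j-1}k]}\|\le2C_0\tr(B)/k$.
\end{proof}

\begin{theorem}\label{thm:spectral}
Let $A_1,\dots,A_n\succeq0$ be $d\times d$ matrices whose sum $A$ satisfies $\|A\|\le L$. Let $\lambda>0$, $\eta\in(0,1/2]$ and $\Lambda_0=\log(2nd(2+L/\lambda))$. A classical algorithm makes $(n+d/\eta^2)\poly(\Lambda_0)$ products with individual matrices $A_i$ and, with probability at least $0.9$, outputs $\tilde A$ with
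\[
(1-\eta)(A+\lambda I)\preceq\tilde A\preceq(1+\eta)(A+\lambda I).
\]
\end{theorem}

\begin{proof}
Suppose that for some $\nu>0$ we know $H$ with
\begin{align}\label{eq:pre}
\tfrac12(A+\nu I)\preceq H\preceq3(A+\nu I).
\end{align}
Put $B_i=H^{-1/2}A_iH^{-1/2}$. Then $\sum_iB_i\preceq2I$, so $\sum_i\tr B_i\le2d$. Compute estimates $\hat t_i\in[\tr B_i,2\tr B_i]$, and independently let
\[
\hat B_i=\texttt{Sketch}(B_i,k_i),\qquad k_i=\lceil C\Lambda_0^2(1+\hat t_i/\eta^2)\rceil .
\]
The expected cost is $(n+d/\eta^2)\poly(\Lambda_0)$.

Condition on correct estimates and on Gaussian sequences for which the norm bound in Lemma~\ref{lem:sketch} holds. The matrices $Y_i$ are then independent, have norm at most $(C_1/C)\eta^2/\Lambda_0$, and satisfy $\hat B_i-B_i=Y_i-\E Y_i$ and $\E Y_i\preceq B_i$. By Lemma~\ref{lem:rla}(c), $\|\sum_i(\hat B_i-B_i)\|\le\eta/3$ with high probability. For large $C$, all these events together fail with probability at most $e^{-10\Lambda_0}$. By~\eqref{eq:pre}, the matrix $\nu I+H^{1/2}(\sum_i\hat B_i)H^{1/2}$ is a $(1\pm\eta)$-approximation of $A+\nu I$. In particular it satisfies~\eqref{eq:pre} with $\nu/2$ in place of $\nu$.

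Start from the least $\nu=2^j\lambda\ge L$ with $j\ge0$, where $H=\nu I$ satisfies~\eqref{eq:pre}. Halve $\nu$ until it equals $\lambda$. This takes $O(\Lambda_0)$ stages. Markov's inequality turns the expected cost into a worst-case bound.
\end{proof}

\begin{corollary}\label{cor:quad}
If every $f_i$ is a convex quadratic, Problem~\ref{prob} can be solved with $\tO(n+d)$ classical gradient queries.
\end{corollary}

\begin{proof}
Let $A_i=\nabla^2f_i/n$, so that $A_iu=(\nabla f_i(u)-\nabla f_i(0))/n$. Put $\lambda=\epsilon/R^2$, $A_\lambda=\sum_iA_i+\lambda I$ and $F_\lambda=F+\frac\lambda2\|\cdot\|^2$. Theorem~\ref{thm:spectral} with $\eta=1/2$ gives $M=2\tilde A$ with $A_\lambda\preceq M\preceq3A_\lambda$. One full gradient at $x$ determines the proximal gradient step
\[
x^+=\arg\min_y\ F_\lambda(y)+\tfrac12\|y-x\|^2_{M-A_\lambda}.
\]
Let $x_\lambda$ minimize $F_\lambda$, and compare with $y=\frac23x+\frac13x_\lambda$. Strong convexity gives $F_\lambda(y)\le\frac23F_\lambda(x)+\frac13F_\lambda(x_\lambda)-\frac19\|x-x_\lambda\|^2_{A_\lambda}$, and the penalty is at most $\frac19\|x-x_\lambda\|^2_{A_\lambda}$. So each step multiplies the gap of $F_\lambda$ by at most $2/3$. After $O(\Lambda)$ steps from $0$, we have $F(x)\le F_\lambda(x^*)+\epsilon/2\le F^*+\epsilon$.
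\end{proof}

\section{Quantum Algorithm in the Regular Setting}\label{sec:quantum}

\begin{theorem}\label{thm:main}
If every $f_i$ is $K$-regular for a known $K$, a quantum algorithm solves Problem~\ref{prob} with $\tO(K^6(n+d))$ extended queries.
\end{theorem}

Add the indicator function of $\B(R)$ to $\psi$; this leaves $F^*$ unchanged. The algorithm works in phases. A phase starts from $x\in\B(R)$ and a guess $\Gamma\ge\epsilon$, and we analyze it under the assumption
\begin{align}\label{eq:guess}
\Gamma\le F(x)-F^*\le2\Gamma .
\end{align}
After querying every component at $x$, define $v^*=x^*-x$ and
\begin{align*}
D_i(v)&=\frac{N}{2K\Gamma n}D_{f_i}(x+v,x), &
\cL_i(\tau)&=\{v\in\B(2R):D_i(v)\le\tau\},\\
\chi(v)&=\ip{\nabla f(x)}{v}+\psi(x+v)-\psi(x), &
L&=\frac{N\ell}{2K\Gamma n}.
\end{align*}
The convex function $\chi$ is known, $\nabla^2D_i\preceq LI$ on $\B(2R)$, and
\begin{align}\label{eq:split}
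F(x+v)-F(x)=\chi(v)+\frac{2K\Gamma}{N}\sum_iD_i(v).
\end{align}
Optimality of $x^*$ gives $D_f(x,x^*)\le F(x)-F^*$. Together with Lemma~\ref{lem:reg}(a), \eqref{eq:guess} and~\eqref{eq:split}, this yields
\begin{align}\label{eq:target}
\chi(v^*)\le-\Gamma,\qquad\sum_iD_i(v^*)\le N .
\end{align}
A phase finds a vector that satisfies~\eqref{eq:target} up to factors $\poly(K,\Lambda)$.

\subsection{Learning a norm}

We want a Euclidean norm in which $v^*$ is short and no level set is thin. Algorithm~\ref{alg:norm} finds one with classical queries. A query to component $i$ gives the value, the gradient and a Hessian--vector product of $D_i$.

\begin{algorithm}[ht]
\caption{\texttt{LearnNorm}}\label{alg:norm}
\DontPrintSemicolon
$H\leftarrow(5d/R^2)I$, \ $j_{\max}\leftarrow\lceil\log_2(2+LR^2)\rceil$, \ $U\leftarrow\lceil Cd\,j_{\max}\rceil$\;
\For{$i=1,\dots,n$}{
$\tau_i\leftarrow1$\;
For each $j\in\{0,\dots,j_{\max}\}$, draw $\lceil CK^2\Lambda\rceil$ independent probes $y=2^{-j}\sqrt t\,g$, with $t$ uniform in $[0,1]$ and $g\sim\mathcal N(0,H^{-1})$\label{line:probe}\;
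For each probe $y\in\cL_i(\tau_i)$, compute an estimate $\hat\theta$ of $\theta(y)=\tr(H^{-1}\nabla^2D_i(y))$ by Lemma~\ref{lem:rla}(a)\;
\If{some such probe has $\hat\theta\ge\tau_i/20$}{
$\hat B\leftarrow\texttt{Sketch}\big(H^{-1/2}\nabla^2D_i(y)H^{-1/2}/\hat\theta,\ \lceil C\Lambda\rceil\big)$ for the first such probe\;
$H\leftarrow H+H^{1/2}\hat BH^{1/2}$, \ $\tau_i\leftarrow\tau_i+1$\;
Fail if $U$ updates have now been made in total; otherwise go to line~\ref{line:probe}\;
}
}
\Return $H,\tau_1,\dots,\tau_n$
\end{algorithm}

\begin{lemma}\label{lem:norm}
Assume~\eqref{eq:guess}. There is a known number $W=\tO(K^2N)$ such that, with probability at least $0.9$, Algorithm~\ref{alg:norm} uses $\tO(K^2N)$ queries and returns $H\succ0$ and $\tau_i\ge1$ with
\[
\{v:\|v\|_H\le1\}\subseteq\cL_i(\tau_i)\ \text{ for all }i,\qquad
\sum_i\tau_i\le W,\qquad\|v^*\|_H^2\le W .
\]
\end{lemma}

The proof is in Appendix~\ref{app:norm}.

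\subsection{Solving many Lipschitz constraints}

The next lemma is the only quantum step.

\begin{lemma}\label{lem:feas}
Let $\cZ$ be a known closed convex subset of a Euclidean ball of radius $r\ge1$. Let $h_1,\dots,h_m$ be convex and $2$-Lipschitz, and suppose that some $z^*\in\cZ$ has $h_a(z^*)\le0$ for all $a$. Suppose that for any given $z\in\cZ$ and $\rho\ge1$, $O(1)$ queries suffice for each of the following:
\begin{itemize}
\item \emph{Test:} decide whether $h_a(z)>\rho$, in superposition over $a$.
\item \emph{Cut:} given $a$ with $h_a(z)>\rho$, find a $2$-Lipschitz affine minorant of $h_a$ whose value at $z$ is $\rho$.
\end{itemize}
Then, with probability at least $0.9$, Algorithm~\ref{alg:feas} uses $(m+r^2)\poly\log(2mr)$ queries and returns $\bar z\in\cZ$ with
\[
\max_ah_a(\bar z)\le M:=1+4\ln(10^4e^4m^2).
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{\texttt{Q-Feasibility}}\label{alg:feas}
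\DontPrintSemicolon
Let $T$ be the power of two in $[4r,8r)$. Pick any $z\in\cZ$ and set $w_a\leftarrow1$ for all $a$\;
\For{$t=1,\dots,T$}{
$q_a\leftarrow\frac12\big(1/m+w_a/\|w\|_1\big)$ for all $a$\;
\For{$\rho=1,2,4,\dots,T$\label{line:sweep}}{
Apply Lemma~\ref{lem:search}(a) with $q$ and $\rho$ to search for $a$ with $h_a(z)>\rho$\;
If one is found, let $g$ be the gradient of its cut, set $z\leftarrow\mathrm{Proj}_{\cZ}(z-\rho g/4)$, and restart line~\ref{line:sweep} from $\rho=1$\;
}
$z_t\leftarrow z$\;
\For{$\rho=1,2,4,\dots,T$}{
Put each $a$ in $S_\rho$ independently with probability $\rho/T$\;
List all $a\in S_\rho$ with $h_a(z_t)>\rho$, by Lemma~\ref{lem:search}(b)\;
}
Double $w_a$, once, for every $a$ that appears on at least one list\;
}
\Return $\bar z=\frac1T\sum_tz_t$
\end{algorithm}

The proof is in Appendix~\ref{app:feas}.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
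We first analyze one phase, assuming~\eqref{eq:guess} and the conclusion of Lemma~\ref{lem:norm}.

\emph{The constraints.} Let $J\ge0$ be the least integer with $2^J>W+4KN(J+1)$, and put $r^2=W+4KN(J+1)=\tO(K^2N)$. For $i\in[n]$ and $0\le j\le J$, let $t_{ij}=2^j\tau_i$ and let $\gamma_{ij}$ be the gauge of $\cL_i(t_{ij})$. Introduce slack variables $s=(s_{ij})$, and for $z=(v,s)$ define
\[
\|z\|^2=\|v\|_H^2+\sum_{i,j}t_{ij}s_{ij}^2,\qquad
h_{ij}(z)=\gamma_{ij}(v)-1-s_{ij},
\]
\[
\cZ=\{z:\ \|z\|\le r,\ s\ge0,\ \chi(v)\le-\Gamma\}.
\]
Every $z\in\cZ$ has $x+v\in\B(R)$, and hence $v\in\B(2R)$. Each $\cL_i(t_{ij})$ contains the unit $H$-ball and $t_{ij}\ge1$, so each $h_{ij}$ is convex and $2$-Lipschitz.

\emph{A feasible point.} Put $s^*_{ij}=\max\{0,\gamma_{ij}(v^*)-1\}$. If $\gamma=\gamma_{ij}(v^*)>1$, then $v^*/\gamma$ is on the boundary of $\cL_i(t_{ij})$ and in the interior of $\B(2R)$. By Lemma~\ref{lem:reg}(b),
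\[
t_{ij}=D_i(v^*/\gamma)\le4KD_i(v^*)/\gamma^2 .
\]
So $t_{ij}(s^*_{ij})^2\le4KD_i(v^*)$ in all cases. By~\eqref{eq:target}, the point $z^*=(v^*,s^*)$ lies in $\cZ$, and $h_{ij}(z^*)\le0$ for all $i,j$.

\emph{Tests and cuts.} Given $z\in\cZ$ and $\rho$, let $y=v/(1+s_{ij}+\rho)$. Then $h_{ij}(z)>\rho$ exactly when $D_i(y)>t_{ij}$, which one query decides. In that case $\ip{\nabla D_i(y)}{y}\ge D_i(y)>0$, and we put $c=\nabla D_i(y)/\ip{\nabla D_i(y)}{y}$. By convexity, $\ip cu\le1$ for all $u\in\cL_i(t_{ij})$. Hence $\ip c\cdot\le\gamma_{ij}$ and $\|c\|_{H^{-1}}\le1$. The function $(v',s')\mapsto\ip c{v'}-1-s'_{ij}$ is the required cut.

\emph{The step.} Lemma~\ref{lem:feas} with $m=n(J+1)$ returns $(\bar v,\bar s)\in\cZ$ after $\tO(K^2N)$ queries. Let $u=\bar v/(M+2)$. For each $i$, take the least $j$ with $\bar s_{ij}\le1$. It exists because $t_{iJ}>r^2$. Then $\gamma_{ij}(u)\le1$, so $D_i(u)\le t_{ij}$. This bound equals $\tau_i$ if $j=0$, and is at most $2t_{i,j-1}\bar s_{i,j-1}^2$ otherwise. Therefore
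\[
\sum_iD_i(u)\le W+2r^2\le3r^2 .
\]
Since $\chi$ is convex and $\chi(0)=0$, equation~\eqref{eq:split} and Lemma~\ref{lem:reg}(b) give, for $\alpha\in[0,1]$,
\[
F(x+\alpha u)-F(x)\le-\frac{\alpha\Gamma}{M+2}+\frac{24K^2r^2\alpha^2\Gamma}{N}.
\]
Take $\alpha=N/(48K^2r^2(M+2))$. The right side is then $-\alpha\Gamma/(2(M+2))$. So the gap shrinks by a factor $1-\beta$, for a known $\beta=1/\tO(K^4)$.

\emph{All phases.} Start at $x=0$. In each phase, try every guess $\Gamma\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ up to $\Delta$. Abandon a guess if a subroutine fails, if $\cZ$ is empty, or if the budget of $\tO(K^2N)$ queries is exceeded. Compare the candidates with $x$, at a cost of $n$ queries each, and keep the best point.

The gap never increases. While it exceeds $\epsilon$, some guess satisfies~\eqref{eq:guess}, so it shrinks by the factor $1-\beta$ with probability at least $1/2$. Let $X$ be the gap if it exceeds $\epsilon$, and $0$ otherwise. Each phase multiplies $\E X$ by at most $1-\beta/2$. After $O(\Lambda/\beta)$ phases we have $\E X\le\epsilon/3$, and so $\Pr[X>0]\le1/3$. The total cost is $\tO(K^6N)$.
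\end{proof}

\begin{corollary}\label{cor:poly}
If every $f_i$ is a convex polynomial of degree at most $p$, a quantum algorithm solves Problem~\ref{prob} with $\tO(p^{13}(n+d))$ gradient queries.
\end{corollary}

\begin{proof}
The map $t\mapsto\nabla f_i(x+tu)$ is a polynomial of degree less than $p$, so $p$ gradient queries determine it exactly. Its derivative at $0$ is $\nabla^2f_i(x)u$. In the same way, $p$ queries determine $f_i(x)-f_i(0)=\int_0^1\ip{\nabla f_i(tx)}{x}\,dt$. These computations can be run reversibly. So an extended query costs $O(p)$ gradient queries, and Theorem~\ref{thm:main} applies with $K=4p^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Quantum algorithms}

\begin{theorem}\label{thm:qlb}
For convex quadratics with $R=\ell=\Delta=1$ and $\epsilon=1/(9n^2)$, every quantum algorithm for Problem~\ref{prob} needs $\Omega(n)$ extended queries, in every dimension.
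\end{theorem}

\begin{proof}
This is a standard reduction. For $b\in\{0,1\}^n$, let $f_i(x)=x_1^2/2-b_ix_1$ and $\psi=0$. A query can be simulated with two queries to $b$. An $\epsilon$-optimal point has $|x_1-\frac1n\sum_ib_i|<1/(2n)$, so it determines the parity of $b$. Computing parity takes $\Omega(n)$ quantum queries~\cite{beals}.
\end{proof}

\subsection{Classical algorithms in degree at least six}

\begin{theorem}\label{thm:clb}
Fix an even $p\ge6$, and let $n=d$ be large. There are parameters $R=2$, $\Delta=4$ and $\ell,1/\epsilon\le d^{O(1)}$ for which every classical randomized algorithm that solves Problem~\ref{prob} for convex polynomials of degree $p$ needs $\Omega\big(d^{1+(p-4)/(5p-3)}\big)$ extended queries. For the same parameters, $\tO(d)$ quantum gradient queries suffice.
\end{theorem}

Constants in this subsection and in Appendix~\ref{app:lb} may depend on $p$.

\begin{definition}[Hard instance]\label{def:hard}
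Fix a small constant $c_1>0$, and then a sufficiently small $c_2>0$. Set
\[
T=\lfloor c_2d^{(p-4)/(5p-3)}\rfloor,\quad
\sigma=\frac{c_1}{\sqrt d},\quad
b^{p-1}=\frac{1}{3(2\sqrt T)^{p}},\quad
\lambda=2^pn\Big(\frac{4T}{b}\Big)^{p-1},\quad
\epsilon=\frac b4 .
\]
Independently draw $u_1,\dots,u_T\sim\mathcal N(0,I/d)$, uniform indices $i_1,\dots,i_{T-1}\in[n]$, and standard Gaussian tensors $Z_1,\dots,Z_n\in(\R^d)^{\otimes p}$. We call $a_j=u_j-u_{j+1}$ the $j$-th \emph{link}. Define
\[
f_i(x)=\|x\|^p+\sigma\ip{Z_i}{x^{\otimes p}}+\lambda\sum_{j:\,i_j=i}\ip{a_j}{x}^p,\qquad
\psi(x)=-\ip{u_1}{x}.
\]
\end{definition}

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$, Definition~\ref{def:hard} gives an instance of Problem~\ref{prob} with the parameters of Theorem~\ref{thm:clb}, and every $\epsilon$-optimal point satisfies $\ip{u_T}{x}>d^{-1/4}\|x\|$.
\end{lemma}

\begin{lemma}\label{lem:hide}
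For large $d$, the output of any deterministic algorithm that makes at most $nT/100$ extended queries satisfies $\ip{u_T}{x}\le d^{-1/4}\|x\|$ with probability at least $0.8$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lb}. Averaging over the coins of a randomized algorithm, they show that $nT/100$ queries give success probability at most $0.2+o(1)$ on valid instances. Together with Corollary~\ref{cor:poly}, this proves Theorem~\ref{thm:clb}.

\appendix

\section{Proof Details for Regular Functions}\label{app:reg}

\paragraph{The examples.}
Fix a vector $u$ and let $h(t)=u^\top\nabla^2\phi(x+t(y-x))u\ge0$. We need $h(0)\le K\int_0^1h$. For a quadratic, $h$ is constant.

For a polynomial of degree at most $p$, Markov's polynomial inequality gives $|h'|\le2p^2\max h$ on $[0,1]$. On one side of a maximizer there is an interval of length $1/(2p^2)$. Integrating over it gives $\int_0^1h\ge\max h/(4p^2)$.

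For the other two examples it suffices to treat one row. For the $\ell_p$ loss, $h$ is a multiple of $|l(t)|^{p-2}$ with $l$ affine. At distance $s$ from the endpoint where $|l|$ is largest, $|l|\ge(1-2s)\max|l|$. So $\int_0^1h\ge\max h/(2(p-1))$. The logistic function $\varphi$ satisfies $|\varphi'''|\le\varphi''$. So $h(t)\ge e^{-6GRt}h(0)$, and $\int_0^1h\ge h(0)/(1+6GR)$.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $x_t=x+t(y-x)$, $h(t)=\|y-x\|^2_{\nabla^2\phi(x_t)}$ and $\Phi(t)=\int_0^th$. Then
\[
D_\phi(y,x)=\int_0^1\Phi(t)\,dt=\int_0^1(1-t)h(t)\,dt,\qquad D_\phi(x,y)=\int_0^1t\,h(t)\,dt .
\]
Regularity at the two ends of $[x,x_t]$ gives $th(t)\le K\Phi(t)$ and $th(0)\le K\Phi(t)$. Integrating the first inequality proves (a). Integrating the second gives
\begin{align}\label{eq:hess}
\|y-x\|^2_{\nabla^2\phi(x)}\le2KD_\phi(y,x).
\end{align}

For (b), apply~\eqref{eq:hess} to $x_t$ and $y$:
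\[
(1-t)^2h(t)\le2K\int_t^1(1-s)h(s)\,ds\le2KD_\phi(y,x).
\]
Thus $h\le8KD_\phi(y,x)$ on $[0,1/2]$, and integrating twice proves (b) for $\alpha\le1/2$. For $\alpha>1/2$, use $D_\phi(x_\alpha,x)\le D_\phi(y,x)$.

For (c), let $G=D_\phi(\cdot,x)\ge0$ and let $w$ be the midpoint of $y$ and $z$. Then
\[
D_\phi(y,w)+D_\phi(z,w)=G(y)+G(z)-2G(w)\le G(y)+G(z).
\]
By~\eqref{eq:hess} and (a),
\[
\|z-y\|^2_{\nabla^2\phi(y)}\le8KD_\phi(w,y)\le8K^2(G(y)+G(z)),\qquad
\|x-y\|^2_{\nabla^2\phi(y)}\le2K^2G(y).
\]
Now use $\|z-x\|^2\le2\|z-y\|^2+2\|x-y\|^2$ in this seminorm.
\end{proof}

\section{Proof Details for the Quantum Algorithm}

\subsection{Learning a norm}\label{app:norm}

Let $H_0=(5d/R^2)I$. We first show that probes detect thin level sets.

\begin{lemma}\label{lem:probe}
Let $H\succeq H_0$ and $\tau\ge1$, and suppose that $\cL=\cL_i(\tau)$ does not contain the unit $H$-ball. Then for some $j\in\{0,\dots,j_{\max}\}$, a probe $y$ at scale $j$ satisfies
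\[
\Pr[y\in\cL\text{ and }\theta(y)\ge\tau/20]\ge\frac1{8000K^2}.
\]
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,H^{-1})$ and $P(\sigma)=\Pr[\sigma g\in\cL]$. The set $\cL$ lies in a halfspace whose boundary is at $H$-distance less than $1$ from the origin. So $P(1)\le\Pr[\mathcal N(0,1)\le1]<0.9$. Also $\E\|g\|^2\le R^2/5$, so $\|g\|\le2R$ with probability at least $0.95$. On that event $D_i(\sigma g)\le2LR^2\sigma^2$, which is at most $1$ for $\sigma=2^{-j_{\max}}$. Hence some $\sigma=2^{-j}$ with $j\le j_{\max}$ satisfies
\[
P(\sigma)<0.9\le P(\sigma/2).
\]
Let $y$ be a probe at this scale, and let $X=\sigma^2\theta(y)$ if $y\in\cL$ and $X=0$ otherwise.

\emph{An upper bound on $X$.} Fix $y\in\cL$. Put $v=\sigma g/2$ and $Q=\|v\|^2_{\nabla^2D_i(y)}$, so that $\E Q=\sigma^2\theta(y)/4$. By Lemma~\ref{lem:reg}(c), $Q\le40K^2\tau$ whenever $v\in\cL$. A PSD quadratic form in a centered Gaussian vector satisfies $\E Q^2\le3(\E Q)^2$. By Cauchy--Schwarz,
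\[
\E Q\le40K^2\tau+\sqrt{0.3}\,\E Q .
\]
It follows that $X\le400K^2\tau$ always.

\emph{A lower bound on $\E X$.} Let $(b_t)_{0\le t\le1}$ be a Brownian motion from $0$ with covariance $t\sigma^2H^{-1}$. Let $\zeta$ be the minimum of $1$ and the hitting time of $\partial\cL$. The path hits $\partial\cL$ with probability more than $0.1$. By Doob's inequality, it reaches the sphere of radius $2R$ with probability at most $0.05$. So $D_i(b_\zeta)=\tau$ with probability at least $0.05$. Dynkin's formula gives
\[
0.05\,\tau\le\E D_i(b_\zeta)=\frac{\sigma^2}{2}\,\E\int_0^\zeta\theta(b_t)\,dt\le\frac12\E X,
\]
because the probe has the law of $b_t$ at a uniformly random time.

The two bounds imply $\Pr[X\ge\tau/20]\ge0.05/(400K^2)$. Since $\sigma\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
There are at most $n+U$ batches of probes and at most $U$ sketches. So the expected cost is $\tO(K^2N)$, and it is exceeded by a factor of $100$ with probability at most $0.01$. Use $O(\Lambda)$ products per trace estimate, so that all estimates lie in $[\theta,2\theta]$ with probability at least $0.99$.

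\emph{Containment.} By Lemma~\ref{lem:probe} and a union bound, with probability at least $0.99$ every batch drawn while $\cL_i(\tau_i)$ fails to contain the unit $H$-ball has a probe in $\cL_i(\tau_i)$ with $\theta\ge\tau_i/20$. If the estimates are correct, the algorithm then leaves component $i$ only when containment holds. Since $H$ only increases, containment persists.

\emph{The length of $v^*$.} Condition on everything before a sketch. By Lemma~\ref{lem:sketch}, the expected increase of $H$ is
\begin{align}\label{eq:incr}
\nabla^2D_i(y)/\hat\theta\preceq20\,\nabla^2D_i(y)/\tau_i ,
\end{align}
whether or not the estimate is correct. Since $D_i(y)\le\tau_i$, Lemma~\ref{lem:reg}(c) bounds the expected increase of $\|v^*\|_H^2$ by $400K^2(1+D_i(v^*)/\tau_i)$. The updates for component $i$ occur at $\tau_i=1,2,\dots$, and there are at most $U$ updates in total. By~\eqref{eq:target},
\[
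\E\|v^*\|_H^2\le20d+400K^2\big(U+N(1+\ln U)\big).
\]
Let $W$ be $100$ times the right side. Then $\|v^*\|_H^2\le W$ with probability at least $0.99$. Also $\sum_i\tau_i\le n+U\le W$.

\emph{The number of updates.} An update increases $\ln\det H$ by $\ln\det(I+\hat B)\ge0$. If its estimate is correct, the sketched matrix has trace in $[1/2,1]$. With probability at least $1/2$ over $\Omega$, Lemma~\ref{lem:sketch} then gives $\|\hat B\|\le2$ for every $J$, so that $\ln\det(I+\hat B)\ge\frac12\tr\hat B$. The sketch is unbiased given $\Omega$, so the expected increase is at least $1/8$.

Let $U'$ count the updates with correct estimates. By~\eqref{eq:incr}, $\E H\preceq H_0+20LU\,I$. Concavity of $\ln\det$ gives
\[
\tfrac18\E U'\le\E\ln\frac{\det H}{\det H_0}\le d\ln\big(1+4LR^2U/d\big).
\]
For large $C$, the right side is at most $U/800$. So $U'=U$ with probability at most $0.01$. A union bound over these five bad events completes the proof.
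\end{proof}

\subsection{Solving many Lipschitz constraints}\label{app:feas}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
\emph{Cuts.} A cut at level $\rho$ satisfies $\ip g{z-z^*}\ge\rho$ and $\|g\|\le2$. So the update decreases $\|z-z^*\|^2$ by at least $\rho^2/2-\rho^2/4=\rho^2/4$. The point $z$ is never reset, and therefore
\begin{align}\label{eq:cuts}
\sum_{\text{all cuts}}\rho^2\le16r^2 .
\end{align}
In particular there are $O(r^2\log(2r))$ searches. Choose their error probabilities so that all succeed with probability at least $0.99$. We analyze the process in which each erroneous result is replaced by a correct one; it agrees with the real process with probability at least $0.99$. Polylogarithmic factors are omitted from the costs below.

A pass through line~\ref{line:sweep} that ends with a cut at level $\rho$ costs $1+2+\dots+\rho=O(\rho)$. By~\eqref{eq:cuts}, these passes cost $O(r^2)$ in total. There are $T$ passes without a cut, each of cost $O(T)$. After such a pass, for every level $\rho$,
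\begin{align}\label{eq:tail}
q\{a:h_a(z_t)>\rho\}\le\rho^{-2}.
\end{align}
So this set has mass at most $2\rho^{-2}$ under both the uniform distribution and $w/\|w\|_1$.

\emph{Lists.} Let $k_\rho$ be the length of the list at level $\rho$. Given $z_t$, we have $\E|S_\rho|=m\rho/T$, and $\E k_\rho\le2m/(\rho T)$ by~\eqref{eq:tail}. By Cauchy--Schwarz, the expected cost of the list is at most
\[
\sqrt{\frac{m\rho}{T}\Big(\frac{2m}{\rho T}+1\Big)}\le\frac{2m}{T}+\sqrt m .
\]
Over all $T$ rounds this is $O(m+r\sqrt m)=O(m+r^2)$ per level. Markov's inequality gives the claimed cost with probability at least $0.99$.

\emph{Correctness.} Let $\pi_{t,a}$ be the conditional probability, given the history up to $z_t$, that $w_a$ is doubled in round $t$. A union bound over the levels and~\eqref{eq:tail} give
\[
\sum_a\frac{w_a}{\|w\|_1}\pi_{t,a}\le\sum_\rho\frac\rho T\cdot\frac2{\rho^2}\le\frac4T .
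\]
Hence the final weights satisfy $\E\|w\|_1\le e^4m$.

In round $t$, the expectation of $1/w_a$ is multiplied by $1-\pi_{t,a}/2\le e^{-\pi_{t,a}/2}$. So $V_a=w_a^{-1}\exp(\frac12\sum_t\pi_{t,a})$ is the final value of a supermartingale that starts at $1$. With probability at least $0.98$, both $\|w\|_1\le100e^4m$ and $\sum_aV_a\le100m$. In that case
\[
\sum_t\pi_{t,a}\le2\ln(10^4e^4m^2)\qquad\text{for all }a .
\]
Finally, $h_a(z_t)\le2\|z_t-z^*\|\le T$. If $h_a(z_t)>1$, some level satisfies $h_a(z_t)/2\le\rho<h_a(z_t)$, and then $\pi_{t,a}\ge\rho/T$. Thus $h_a(z_t)\le1+2T\pi_{t,a}$ in all cases. By convexity, $h_a(\bar z)\le1+2\sum_t\pi_{t,a}\le M$.
\end{proof}

\section{Proof Details for the Classical Lower Bound}\label{app:lb}

Note that $T\to\infty$, $T\le d^{1/5}$ and $\lambda=O(d\,T^{3p/2-1})$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
A union bound over a product of nets shows that, with probability $1-o(1)$, every $Z_i$ has norm $O(\sqrt d)$ as a multilinear form. For small $c_1$, the term $\sigma\ip{Z_i}{x^{\otimes p}}$ then has absolute value at most $\frac12\|x\|^p$ and Hessian norm at most $\|x\|^{p-2}$. The Hessian of $\|x\|^p$ is at least $p\|x\|^{p-2}I$, so every $f_i$ is convex. Also with probability $1-o(1)$, all singular values of $[u_1\cdots u_T]$ lie in $[1/2,2]$.

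Assume these events. Then
\[
F(x)=-\ip{u_1}x+w(x)+\frac\lambda n\sum_{j<T}\ip{a_j}x^p,\qquad\tfrac12\|x\|^p\le w(x)\le\tfrac32\|x\|^p .
\]
If $F(x)\le0$, then $\frac12\|x\|^p\le2\|x\|$, so $\|x\|\le2$. This gives $R=2$ and $\Delta=4$. The smoothness on $\B(6)$ is $O(\lambda T)=d^{O(1)}$.

There is a vector $\bar x$ with $\ip{u_j}{\bar x}=1$ for all $j$ and $\|\bar x\|\le2\sqrt T$. So
\[
F^*\le F(b\bar x)\le-b+\tfrac32b^p(2\sqrt T)^p=-b/2 .
\]
Let $x$ be $\epsilon$-optimal and put $y=\ip{u_1}x$. Then $y\ge b/4$, $\|x\|^p\le2y$ and $\sum_j\ip{a_j}x^p\le ny/\lambda$. By H\"older's inequality and the choice of $\lambda$,
\[
|\ip{u_1-u_T}x|^p\le T^{p-1}ny/\lambda\le(y/2)^p .
\]
Hence $\ip{u_T}x\ge y/2>0$. Moreover $(\|x\|/y)^p\le2(4/b)^{p-1}=O(T^{p/2})$. Therefore $\ip{u_T}x=\Omega(\|x\|/\sqrt T)$, which exceeds $d^{-1/4}\|x\|$ for large $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
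Put $Q=nT/100$ and $q=T^2$. Write
\[
f_i(x)=\|x\|^p+\sigma\ip{Y_i}{x^{\otimes p}},\qquad Y_i=Z_i+\frac\lambda\sigma\sum_{j:\,i_j=i}a_j^{\otimes p}.
\]
For a subspace $V\subseteq\R^d$, let $E(V)$ be the span of the product tensors with at least $p-1$ factors in $V$. Write $P$ for orthogonal projection. The answer to an extended query $(i,x,u)$ with $x,u\in V$ is determined by $P_{E(V)}Y_i$. Splitting each factor into its parts in $V$ and $V^\perp$ gives
\begin{align}\label{eq:proj}
\|P_{E(V)}a^{\otimes p}\|^2\le p\,\|P_Va\|^{2p-2}\|a\|^2 .
\end{align}

\emph{The real game.} We give the algorithm extra information. Let $V_i$ be the span of all points and directions queried at component $i$ so far. A new query enlarges $E(V_i)$ by an orthogonal summand $E'$, and we return $P_{E'}Y_i$. Given the vectors $u_j$, the indices $i_j$ and the past, this answer is Gaussian on $E'$ with identity covariance and mean
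\begin{align}\label{eq:mean}
\frac\lambda\sigma\sum_{j:\,i_j=i}P_{E'}a_j^{\otimes p}.
\end{align}
The game also has stages. It starts in stage $1$, with $u_1$ known and all links \emph{closed}. When the algorithm queries index $i_j$ during stage $j<T$, it is told so. Link $j$ becomes \emph{open} before the answer is given, $u_{j+1}$ is revealed, and the next query belongs to stage $j+1$.

\emph{The ideal game.} This is the same game, except that only open links contribute to~\eqref{eq:mean}. In it, the queries made in stages before $j$ depend only on $u_1,\dots,u_{j-1}$, on $i_1,\dots,i_{j-1}$, and on independent Gaussian noise. During stage $j$, the answers do not depend on $i_j$ until that index is queried. We draw two conclusions.

First, given the past, each stage needs more than $n/2$ queries with probability at least $1/2$. Within $Q$ queries, at most $T/50$ stages can be that long. So stage $T$ is reached with probability $o(1)$. Until then the transcript is generated without using $u_T$, and $\ip{u_T}e\sim\mathcal N(0,1/d)$ for any independent unit vector $e$. Hence the output satisfies $\ip{u_T}x\le d^{-1/4}\|x\|$ with probability $1-o(1)$.

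Second, at most $Q/q$ indices receive more than $q$ queries before stage $j$, and $i_j$ is independent of this set. So the probability that some $i_j$ receives more than $q$ queries before stage $j$ is at most $TQ/(qn)=0.01$. Stop both games just before this would happen.

\emph{Comparing the games.} The indices $i_j$ are distinct with probability $1-O(T^2/n)=1-o(1)$. Fix distinct indices. Let $V^{(j)}$ be the span of the vectors in the first $q$ queries made to $i_j$ before stage $j$, or in all of them if there are fewer. It has dimension at most $2q$. In the ideal game it is independent of $a_j\sim\mathcal N(0,2I/d)$.

The conditional laws of the answers in the two stopped games differ only at these queries, and only in their means. The summands $E'$ at a given component are mutually orthogonal. Consider the joint laws of $(u_1,\dots,u_T)$ and the stopped transcript. The chain rule for relative entropy, \eqref{eq:proj} and Gaussian moment bounds give
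\[
\mathrm{KL}(\text{ideal}\,\|\,\text{real})
\le\frac{\lambda^2}{2\sigma^2}\sum_{j<T}\E_{\rm ideal}\big\|P_{E(V^{(j)})}a_j^{\otimes p}\big\|^2
=O\Big(\lambda^2d\,T\Big(\frac qd\Big)^{p-1}\Big)
=O\Big(\frac{T^{5p-3}}{d^{\,p-4}}\Big).
\]
For small $c_2$ this is at most $0.02$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Consider the event that the game is not stopped and the output satisfies $\ip{u_T}x\le d^{-1/4}\|x\|$. It has probability at least $0.99-o(1)$ in the ideal game, and hence at least $0.89-o(1)$ in the real game.
\end{proof}

\end{document}
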